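# A Cube-Root Law for Meta-Learning Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized bandit algorithms need a kernel, which one may try to meta-learn from offline tasks as a mixture of $p$ known base kernels. Existing guarantees assume that the meta-data is well conditioned and that every active base kernel leaves a strong signal. We ask how much meta-data is needed to match an oracle that knows the kernel when neither assumption is made. In the worst case over base kernels, the answer is $\exp(\tilde\Theta(p^{1/3}))$ times the oracle's own sample size, whereas searching over mixtures costs $2^{\Omega(p)}$. More generally, coming within a factor $\rho$ of the oracle takes $\tilde\Theta(p/\rho^2)$ tasks and, up to factors polynomial in $p$, a sample overhead of $\exp(\tilde\Theta((p/\rho^2)^{1/3}))$. The upper bound comes from a single design that serves all mixtures at once. The lower bound holds for every algorithm, even one that collects its meta-data adaptively.

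## 1 Introduction

An agent in Bayesian optimization explores with the help of confidence bounds, which are valid when the reward function has small norm in the RKHS of the agent's kernel. Kassraie et al. (2022) proposed to learn this kernel from related tasks. In their model, the true kernel $k^*$ is a mixture of $p$ base kernels. Their method, Meta-KeL, yields confidence bounds and regret comparable to those of an oracle that knows $k^*$, and its error depends only logarithmically on $p$.

That guarantee needs a restricted eigenvalue condition and a beta-min condition. Together they make the decomposition of a task into base kernels recoverable. If the base kernels are rich and their RKHSs overlap, no choice of meta-data need satisfy them. But the agent does not need the decomposition. It only needs a kernel that works. This suggests our question:

*For arbitrary base kernels, how much meta-data does it take to perform like the oracle?*

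There are two evident approaches. The first estimates the offline tasks with the uniform mixture $k_{\rm full}$. This inflates norms by up to $\sqrt p$, and for kernels with slowly decaying spectrum, the resulting sample overhead is not bounded by any function of $p$. The second tries mixtures from a list. A list that dominates every weight vector up to a constant has $2^{\Omega(p)}$ entries. We show that the true cost is subexponential, but not polynomial.

**Contributions**

- We construct one design that estimates every function in every mixture RKHS to the oracle's accuracy, up to a constant. It uses $\exp(\tilde O(p^{1/3}))$ times the oracle's sample size, whatever the dimensions of the base kernels (Theorem 4.1).
- We use it to meta-learn a kernel from $O(p)$ tasks. On a new task, this kernel gives valid confidence bounds and the oracle's regret bound, up to a constant (Theorem 4.2 and Corollary 5.1).
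- We prove that the exponent $1/3$ is optimal, and that the number of tasks is optimal up to logarithms (Theorem 5.2).
- For an $s$-sparse true kernel with $s$ fixed, the overhead is $p^s$ up to logarithms (Propositions 4.3 and 5.3).

## 2 Related Work

The closest works are Kassraie et al. (2022) and its lifelong extension by Schur et al. (2023). Both assume a conditioning property and a beta-min property. Kausik et al. (2024) learn a shared subspace from offline data under coverage assumptions. Duong et al. (2024) remove task diversity for linear bandits with ellipsoidal action sets, at a cost polynomial in the ambient dimension. Our upper bounds do not involve the ambient dimension.

Without meta-data, one can enlarge a nested family of RKHSs (Berkenkamp et al., 2019) or work with a finite list of models (Pacchiano et al., 2020; Augustinsson & Bridges, 2026). The latter costs a polynomial in the length of the list, and so is exponential in $p$ for mixtures. For a known kernel, the minimax regret is $\sqrt{T\gamma_T}$ up to logarithms (Li & Scarlett, 2022; Ma & Scarlett, 2026). This is our benchmark.

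We borrow several ideas. Balancing enumeration against Chebyshev approximation also produces the exponent $1/3$ in the DNF algorithm of Klivans & Servedio (2004). Approximating the solutions of parametric linear systems by polynomials in the parameters is standard in reduced basis theory (Bachmayr & Cohen, 2017), and our polynomial is a classical one from iterative regularization (Engl et al., 1996). We pass from a modulus of continuity to linear estimators as in Donoho (1994), and make them robust as in Camilleri et al. (2021). The shrunken-simplex volume argument is that of Blum & Kalai (1999).

Our lower bound starts from the nearly orthogonal features that make misspecified linear bandits hard (Du et al., 2020; Lattimore et al., 2020). There the misspecification is an arbitrary small function. Here it must be generated by only $p$ small kernels. We achieve this with a telescoping sum, which resembles the state-conversion constructions of Lee et al. (2011).

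## 3 Problem Statement

Let $\mathcal X$ be a finite domain. Its size will enter only through a logarithm. We are given $p\ge2$ base kernels with $k_j(x,x)\le1$. For $\eta$ in the probability simplex $\Delta\subset\mathbb R^p$, put $k_\eta=\sum_j\eta_jk_j$. The true kernel is $k^*=k_{\eta^*}$, with $\eta^*$ unknown. Write
$$\mathcal F=\{f:\|f\|_{k_\eta}\le1\text{ for some }\eta\in\Delta\}.$$

The offline tasks $f_1,\dots,f_m$ and the new task $f$ are drawn independently from an unknown distribution on the unit ball of $\mathcal H_{k^*}$. A query at $x$ returns the task's value at $x$ plus independent, centered, $1$-sub-Gaussian noise. The meta-learner makes $n$ queries of its choice on each offline task. The agent then faces $f$. The *gap* of a point $x$ is $\max f-f(x)$, and the regret $R_T$ is the sum of the gaps of the agent's first $T$ queries.

**Assumptions.** Let $\gamma_t(k)=\max_{x_1,\dots,x_t}\frac12\log\det(I+[k(x_a,x_b)]_{a,b})$ be the maximum information gain (Srinivas et al., 2010). Our only assumption on the base kernels fixes the oracle's accuracy $\epsilon$ and sample size $\tau$.

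**Assumption 3.1 (Oracle Horizon).** We are given $\epsilon\in(0,1/4]$ and an integer $\tau\ge\epsilon^{-2}$ such that $\gamma_\tau(k_\eta)\le\epsilon^2\tau$ for all $\eta\in\Delta$.

Every family of base kernels has such a $\tau$ for every $\epsilon$. It is a horizon at which the benchmark $\sqrt{\gamma_\tau/\tau}$ has dropped to $\epsilon$, whichever mixture is the true one.

**The base learner.** We use phased elimination, in the style of Li & Scarlett (2022). The algorithm $\mathrm{PE}(k,\nu)$ takes a kernel $k$, an exploration coefficient $\nu\ge1$, and a repetition count $\Lambda$ that we fix below. Let $\epsilon_i=2^{-i}$, and let $i_{\max}$ be the largest $i$ with $\epsilon_i\ge2\epsilon$. Starting from $\mathcal X_1=\mathcal X$, phase $i=1,\dots,i_{\max}$ proceeds as follows.

1. Select $t_i=\lceil4\epsilon^2\tau/\epsilon_i^2\rceil$ points of $\mathcal X_i$ greedily. Each maximizes the $\mathrm{GP}(0,k)$ posterior variance, with unit noise, given the earlier points of this phase.
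2. Query each point $\Lambda$ times. Let $\mu_i$ be the unit-noise posterior mean computed from the $t_i$ averages.
3. Keep $\mathcal X_{i+1}=\{x\in\mathcal X_i:\mu_i(x)\ge\max_{\mathcal X_i}\mu_i-2\nu\epsilon_i\}$.

After the last phase, the agent commits to any surviving point $\hat x$. We call a run *valid* if all its confidence bounds hold:
$$|\mu_i(x)-f(x)|\le\nu\epsilon_i\qquad\text{for all }i\le i_{\max}\text{ and }x\in\mathcal X_i.$$
Appendix A shows that the phases take at most $3\Lambda\tau$ queries, and that in a valid run
$$\max f-f(\hat x)\le16\nu\epsilon,\qquad R_T\le16\nu\epsilon\,(T+4\Lambda\tau)\quad\text{for all }T.\tag{1}$$
The oracle runs $\mathrm{PE}(k^*,2)$, which is valid with high probability for logarithmic $\Lambda$. Our goal is to learn a mixture $\hat k$ for which $\mathrm{PE}(\hat k,2\rho)$ is valid. Its bounds in (1) are then $\rho$ times those of the oracle.

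Throughout, $C$ denotes an absolute constant, and
$$\Xi=(p/\rho^2)^{1/3}(\log p)^{2/3}.$$

## 4 Meta-learning the Hypothesis Space

Our meta-learner tries a candidate kernel on each offline task and checks whether its confidence bounds hold. The check needs an estimate of the task that is reliable whatever $\eta^*$ is. This is where almost all the samples go.

**Theorem 4.1 (One Design for All Mixtures).** *Let $\rho\ge160$ and $\delta\in(0,1/2)$. Under Assumption 3.1, there are a distribution $\pi$ on $\mathcal X$ and an estimator $\tilde f$ that uses at most*
$$C\rho^2p^2e^{C\Xi}\,\tau\log(|\mathcal X|/\delta)$$
*independent queries from $\pi$, such that for every $f\in\mathcal F$,*
$$\mathbb P\big(\|\tilde f-f\|_\infty\le\rho\epsilon\big)\ge1-\delta.$$

The proof is in Appendix B.1. It uses Assumption 3.1 only for the $p$ base kernels themselves.

The cube root comes from balancing two costs. A uniformly random $\zeta\in\Delta$ satisfies $\eta\le\kappa\zeta$ with probability about $e^{-p/\kappa}$. When it does, $\zeta$ serves as a preconditioner for a least-squares problem under $\eta$. A good enough solution is then a polynomial in $\eta$ of degree about $\sqrt\kappa/\rho$, so the solutions for all such $\eta$ share one subspace. The overhead is about
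$$\exp\big(p/\kappa+(\sqrt\kappa/\rho)\log p\big),$$
and the best $\kappa$ gives $e^{O(\Xi)}$.

**The meta-learner.** Set
$$m=\lceil128p/(\rho^2\delta)\rceil,\qquad\Lambda=\lceil2\log(8m\,i_{\max}|\mathcal X|/\delta)\rceil.$$
For $w\in\mathbb R^{\mathcal X}$, write $k[w]=\sum_{x,x'}w(x)w(x')k(x,x')$. The posterior mean of a phase has the form $\mu_i(x)=\sum_t\alpha_t\bar y_t$, where $\bar y_t$ is the average observed at $x_t$. Its *residual* is $w_{i,x}=\mathbf 1_x-\sum_t\alpha_t\mathbf 1_{x_t}$, where $\mathbf 1_x$ is the indicator of $x$.

Start with $V=\Delta$. For each task $l=1,\dots,m$:

1. Let $\eta^{(l)}$ be the centroid of $V$. Run the phases of $\mathrm{PE}(k_{\eta^{(l)}},2\rho)$ on $f_l$.
2. Compute $\tilde f_l$ by Theorem 4.1, with failure probability $\delta/(4m)$.
3. If $|\mu_i(x)-\tilde f_l(x)|>\rho\epsilon_i$ for some $i$ and $x\in\mathcal X_i$, pick one such pair and *cut*:
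$$V\leftarrow V\cap\{\eta:k_\eta[w_{i,x}]\ge2\epsilon_i^2\}.$$
Skip the cut if it would leave zero volume.

Output $\hat k=k_{\eta^{(l)}}$ for a uniformly random $l\le m$. The first candidate is $k_{\rm full}$, and each violated bound yields a linear inequality that $\eta^*$ must satisfy.

**Properties of the meta-learned kernel.** We do not claim that $\hat k$ is close to $k^*$, since $k^*$ need not be identifiable. We claim that it can be used in place of $k^*$.

**Theorem 4.2 (Valid Confidence Bounds).** *Let $\rho\ge160$ and $\delta\in(0,1/2)$. Under Assumption 3.1, the meta-learner uses $m=\lceil128p/(\rho^2\delta)\rceil$ tasks and*
$$n\le C\rho^2p^2e^{C\Xi}\Lambda\tau$$
*queries per task. With probability at least $1-\delta$, the run of $\mathrm{PE}(\hat k,2\rho)$ on the new task is valid.*

The probability is over the tasks, the noise and the algorithm. The proof is in Appendix B.2.

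**The role of structural sparsity.** If few base kernels are active, we can enumerate the supports and apply Theorem 4.1 within each one.

**Proposition 4.3 (Sparse Kernels).** *Suppose $\eta^*$ is known to have at most $s$ nonzero entries, and let $\rho\ge800$. Then Theorem 4.2 holds, after a change to step 2, with*
$$n\le C_s\binom ps\Lambda\tau\log p,$$
*where $C_s$ depends only on $s$.*

The proof is in Appendix B.3.

## 5 Sequential Decision-making with the Meta-learned Kernel

**Case study: Bayesian optimization.** Theorem 4.2 and (1) give the following at once.

**Corollary 5.1 (Regret Bound).** *In the setting of Theorem 4.2, with probability at least $1-\delta$, the agent finds a point of gap at most $32\rho\epsilon$ within $3\Lambda\tau$ queries on the new task, and*
$$R_T\le32\rho\epsilon\,(T+4\Lambda\tau)\qquad\text{for all }T.$$

The factor $e^{C\Xi}$ is paid only offline. On the new task, $p$ appears only inside the logarithm $\Lambda$.

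**The cost cannot be avoided.** The next theorem applies to any agent, whether or not it uses kernels. The agent sees $m_0$ offline tasks exactly and in full. It may also query any number of other offline tasks adaptively. The noise is standard Gaussian.

**Theorem 5.2 (Lower Bound).** *Let $\rho\ge1$, and let $s\ge1$ and $m_0\ge0$ be integers with*
$$p\ge16\rho^2s^3(m_0+1).$$
*For every $\epsilon\le1/(4\sqrt p)$, there are $p$ base kernels on a domain of size at most $p^s$, and a $\tau$ satisfying Assumption 3.1, with the following property. Suppose an agent makes at most $2^s\tau/p^2$ queries in total, offline and on the new task. Then:*

1. *For some $\eta^*$ and task distribution, its recommended point has gap at least $\rho\epsilon$ with probability at least $1/4$.*
2. *If it plays $T$ rounds on the new task, then for some $\eta^*$ and task distribution, $R_T\ge\rho\epsilon T/8$ with probability at least $1/8$.*

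*For $m_0=0$, this holds even when all tasks are the same function.*

The proof is in Appendix C. To compare with Corollary 5.1, fix $\delta<1/8$, take $\epsilon=1/(4\sqrt p)$, and enlarge $\rho$ by a constant factor. On these instances $\Lambda=O(s\log p)$, so the logarithms in the upper bounds do not affect the comparison.

*Samples.* Take $m_0=0$ and the largest admissible $s$. The guarantee of Corollary 5.1 then requires
$$mn+T\ \ge\ p^{-2}\exp\big(\Omega((p/\rho^2)^{1/3})\big)\,\tau.$$
This matches Theorem 4.2 up to polynomial factors and a factor $(\log p)^{2/3}$ in the exponent.

*Tasks.* Take $s$ to be a large multiple of $\log p$. An agent with $\mathrm{poly}(p)\,\tau$ queries on the new task then needs
$$m+1=\Omega\big(p/(\rho^2\log^3p)\big),$$
even if it sees every offline task exactly. In particular, with no meta-data and any polynomial overhead, $\rho$ must be of order at least $\sqrt{p/\log^3p}$. The factor $\sqrt p$ lost by $k_{\rm full}$ is therefore nearly optimal, even relative to the oracle for the hardest mixture.

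Sparsity does not restore a logarithmic dependence on $p$.

**Proposition 5.3 (Sparse Lower Bound).** *Let $\rho\ge1$, $p\ge4s$ and $\epsilon\le1/(6\rho s)$. The conclusion of Theorem 5.2 holds with $m_0=0$, an $s$-sparse $\eta^*$, and the query budget*
$$\frac{\tau}{16\rho^4}\left(\frac{\lfloor p/s\rfloor}{\lceil8\rho^2s^2\log p\rceil}\right)^s.$$

For fixed $s$ and $\rho$, this matches Proposition 4.3 up to logarithms.

## 6 Conclusion

Without conditioning or signal-strength assumptions, a mixture of $p$ kernels can be meta-learned from about $p$ tasks, at a worst-case sample overhead of $\exp(\tilde\Theta(p^{1/3}))$. The hard instances have very large feature dimension. They show that an extension of Meta-KeL to infinite-dimensional base kernels cannot keep even a polynomial dependence on $p$ without further assumptions.

The results have limits. Our meta-learner chooses its offline queries, the construction of $\pi$ is not computationally efficient, and the constants are not optimized. The benchmark is the oracle for the hardest mixture. We leave open the power of $\log p$ in the exponent, which lies between $0$ and $2/3$.

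# Supplementary Material

## A Details of the Setting

### A.1 RKHS Facts

We identify kernels with matrices and functions with vectors, and use two standard facts.

First, $\|f\|_k\le1$ if and only if $ff^\top\preceq k$. In that case $\langle w,f\rangle^2\le k[w]$ for all $w$. It follows that $|f|\le1$ on $\mathcal F$. By a Schur complement, $ff^\top\preceq k_\eta$ is a linear matrix inequality in $(f,\eta)$. Hence $\mathcal F$ is compact, convex and symmetric.

Second, $\|\sum_jg_j\|_{k_\eta}^2\le\sum_j\|g_j\|_{k_j}^2/\eta_j$, with sums over indices for which $\eta_j>0$.

### A.2 The Base Learner

Let $k$ be any mixture, and let $\sigma^2$ be the posterior variance at the end of phase $i$. Since $t_i\le\tau$ and the points are chosen greedily, the chain rule for the log-determinant gives
$$t_i\log\Big(1+\max_{\mathcal X_i}\sigma^2\Big)\le2\gamma_\tau(k)\le2\epsilon^2\tau.$$
Thus $\sigma^2\le e^{\epsilon_i^2/2}-1\le\epsilon_i^2$ on $\mathcal X_i$.

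The weights of $\mu_i(x)$ are $\alpha=(K+I)^{-1}[k(x_t,x)]_t$, where $K$ is the Gram matrix of the phase. Expanding the square gives
$$k[w_{i,x}]+\|\alpha\|_2^2=\sigma^2(x)\le\epsilon_i^2.\tag{A.1}$$
The points of a phase are fixed before its noise is drawn. By a sub-Gaussian tail bound, with probability at least $1-2i_{\max}|\mathcal X|e^{-\Lambda/2}$,
$$|\mu_i(x)-f(x)|\le|\langle w_{i,x},f\rangle|+\epsilon_i\qquad\text{for all }i\text{ and }x\in\mathcal X_i.\tag{A.2}$$
This holds whether or not $f\in\mathcal H_k$. For $k=k^*$, (A.1) and (A.2) give validity with $\nu=2$.

We have $t_i\le8\epsilon^2\tau/\epsilon_i^2$ and $2\epsilon\le\epsilon_{i_{\max}}<4\epsilon$. Summing geometric series gives $\sum_it_i\le3\tau$ and $\sum_it_i\epsilon_i\le8\epsilon\tau$.

In a valid run, a maximizer of $f$ is never eliminated, and every point of $\mathcal X_{i+1}$ has gap at most $4\nu\epsilon_i$. All gaps are at most $2$, so every query of phase $i\ge1$ has gap at most $8\nu\epsilon_i$. The phases therefore cost at most $64\nu\epsilon\Lambda\tau$, and each later round costs at most $16\nu\epsilon$. This proves (1).

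## B Proof of Statements in Section 4

### B.1 Proof of Theorem 4.1

Set
$$Q=\Big\lceil\Big(\frac{p}{\rho^2\log p}\Big)^{1/3}\Big\rceil,\quad\kappa=\Big(\frac{Q\rho}{40}\Big)^2,\quad W=\frac{\rho}{28},\quad\omega=\frac{\rho\epsilon}2,\quad d=p\epsilon^2\tau.$$
Since $\rho\ge160$, we have $\kappa\ge16$, $W\ge1$ and
$$\sqrt2\Big(\frac{\sqrt\kappa}{2Q+1}+2\Big)\le\frac{\sqrt2\rho}{80}+2\sqrt2\le W.\tag{B.1}$$

We first split each base kernel into a low-rank part and a part with small diagonal.

**Lemma B.1.** *Each base kernel is a sum $k_j=L_j+R_j$ of positive semidefinite kernels with $\operatorname{rank}L_j\le\epsilon^2\tau$ and $R_j(x,x)\le36\epsilon^2$ for all $x$.*

*Proof.* Run the Cholesky decomposition of $k_j$, pivoting as long as some remaining diagonal entry exceeds $36\epsilon^2$. Suppose it finds $r=\lceil\epsilon^2\tau\rceil\le2\epsilon^2\tau$ pivots. Their Gram matrix $K$ has determinant at least $(36\epsilon^2)^r$. Repeating each pivot $q=\lfloor\tau/r\rfloor\ge1/(4\epsilon^2)$ times gives
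$$\gamma_\tau(k_j)\ge\tfrac12\log\det(I+qK)\ge\tfrac r2\log9>\epsilon^2\tau,$$
a contradiction. So there are at most $r-1\le\epsilon^2\tau$ pivots. Take $R_j$ to be the remaining Schur complement. ∎

The next lemma is the main step. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$.

**Lemma B.2 (A Common Subspace).** *Let $A_1,\dots,A_p\succeq I$ be $N\times N$ matrices with diagonal entries at most $2$, and write $A_\eta=\sum_j\eta_jA_j$. Let $Y\subseteq\mathbb R^N$ be a subspace of codimension at most $d$, and let $\zeta\in\Delta$. There is a subspace $E$ with $\dim E\le2dp^Q$ and the following property. For every $i$ and every $\eta\in\Delta$ with $\eta\le\kappa\zeta$ coordinatewise,*
$$e_i=c+w\qquad\text{for some }c\in E\text{ and }w\in Y\text{ with }w^\top A_\eta w\le W^2.$$

*Proof.* In this proof, norms, adjoints and orthogonality refer to the inner product $a^\top A_\zeta b$. Let $P$ be the orthogonal projection onto $Y$, and put $G_j=A_\zeta^{-1}A_j$. Define
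$$E=\operatorname{span}\{PG_{j_1}\cdots PG_{j_a}z:\ 0\le a\le Q,\ j_1,\dots,j_a\le p,\ z\in Y^\perp\}.$$
Then $\dim E\le d\sum_{a=0}^Qp^a\le2dp^Q$.

Define $r$ on $[0,\kappa]$ by
$$r(\kappa\sin^2\vartheta)=\frac{\sin((2Q+1)\vartheta)}{(2Q+1)\sin\vartheta}=\frac{1+2\sum_{a=1}^Q\cos(2a\vartheta)}{2Q+1}.$$
Since $\cos2\vartheta=1-2\sin^2\vartheta$, this is a polynomial of degree $Q$. It satisfies
$$r(0)=1,\qquad|r(t)|\le1,\qquad\sqrt t\,|r(t)|\le\frac{\sqrt\kappa}{2Q+1}\qquad(0\le t\le\kappa).$$
Write $r(t)=1-t\,g(t)$ with $g$ a polynomial. Then $|t\,g(t)|\le2$ on $[0,\kappa]$.

Fix $i$ and $\eta$. The operator $G=\sum_j\eta_jG_j$ is self-adjoint, and $\|G^{1/2}a\|^2=a^\top A_\eta a$. Since $\eta\le\kappa\zeta$, its spectrum lies in $[0,\kappa]$. The bound on the diagonals gives both $\|e_i\|^2\le2$ and $\|G^{1/2}e_i\|^2\le2$.

Set
$$c=r(PG)(I-P)e_i\in E,\qquad w=e_i-c.$$
Let $M=G^{1/2}P$ and $H=M^*M=PGP$. For $a\ge1$ we have $(PG)^a=H^{a-1}PG$, so $r(PG)=I-g(H)PG$. Therefore
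$$w=Pe_i+g(H)PG(e_i-Pe_i)=r(H)Pe_i+g(H)PGe_i.$$
As $H$ maps $Y$ into $Y$, we have $w\in Y$. Hence
$$G^{1/2}w=Mw=M\,r(M^*M)\,Pe_i+M\,g(M^*M)\,M^*\,G^{1/2}e_i.$$
By the singular value decomposition of $M$,
$$\|M\,r(M^*M)\|\le\frac{\sqrt\kappa}{2Q+1},\qquad\|M\,g(M^*M)\,M^*\|\le2.$$
Now (B.1) gives $\|G^{1/2}w\|\le W$. ∎

It follows that, among many functions with high peaks, at least half are visible at the peaks of the others.

**Lemma B.3.** *Let $N=\lceil64W^2dp^Q\rceil$ and $\zeta\in\Delta$. For each $i\le N$, let $\eta^i\in\Delta$, $f^i$ and $x_i$ satisfy*
$$\eta^i\le\kappa\zeta,\qquad\|f^i\|_{k_{\eta^i}}\le1,\qquad|f^i(x_i)|\ge\omega.$$
*Then $\sum_{l\ne i}f^i(x_l)^2\ge\epsilon^2$ for at least $N/2$ indices $i$.*

*Proof.* Regard all kernels as Gram matrices on $x_1,\dots,x_N$, allowing repeated points. Apply Lemma B.2 with
$$A_j=I+R_j/(36\epsilon^2),\qquad Y=\textstyle\bigcap_j\ker L_j.$$
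Its hypotheses hold by Lemma B.1. For each $i$, using $\eta^i$, we obtain $e_i=c_i+w_i$. Since $A_{\eta^i}\succeq I$ and $w_i\in Y$,
$$\|w_i\|_2\le W,\qquad\|c_i\|_2\le2W,\qquad k_{\eta^i}[w_i]\le36\epsilon^2W^2.$$

Let $\Pi$ be the Euclidean projection onto $E$. We have $\sum_i\|\Pi e_i\|_2^2=\dim E$. So at most $16W^2\dim E\le N/2$ indices satisfy $\|\Pi e_i\|_2>1/(4W)$.

For every other index, $|c_i(i)|\le\|\Pi e_i\|_2\|c_i\|_2\le1/2$, and hence $w_i(i)\ge1/2$. Since $\omega=14W\epsilon$,
$$7W\epsilon\le|w_i(i)f^i(x_i)|\le\Big|\sum_lw_i(l)f^i(x_l)\Big|+W\Big(\sum_{l\ne i}f^i(x_l)^2\Big)^{1/2}.$$
The first term on the right is at most $k_{\eta^i}[w_i]^{1/2}\le6W\epsilon$. The claim follows. ∎

**The design.** Put $\theta=(1-1/\kappa)^{p-1}$ and $n_0=\rho^2p^{Q+1}\tau/\theta$. Let $\mathcal S=\{f\in\mathcal F:\|f\|_\infty\ge\omega\}$, which is compact. We claim that some distribution $\pi$ satisfies
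$$\|f\|_\pi^2:=\sum_x\pi(x)f(x)^2\ge1/n_0\qquad\text{for all }f\in\mathcal S.\tag{B.2}$$

We may assume that $\mathcal S$ is nonempty. By the minimax theorem, it suffices to show that $\max_x\mathbb E_{f\sim\mathsf M}f(x)^2\ge1/n_0$ for every finitely supported distribution $\mathsf M$ on $\mathcal S$. For each $f$ in its support, fix weights $\eta(f)$ with $\|f\|_{k_{\eta(f)}}\le1$ and a point $x(f)$ with $|f(x(f))|\ge\omega$.

For fixed $\eta$, the set $\{\zeta\in\Delta:\eta\le\kappa\zeta\}$ equals $\eta/\kappa+(1-1/\kappa)\Delta$, which has relative volume $\theta$. By averaging, there is a $\zeta$ for which the event $\eta(f)\le\kappa\zeta$ has $\mathsf M$-probability at least $\theta$.

Draw $f^1,\dots,f^N$ independently from $\mathsf M$ conditioned on this event, and set $x_i=x(f^i)$. Lemma B.3 and symmetry give $(N-1)\,\mathbb Ef^1(x_2)^2\ge\epsilon^2/2$. Since $f^1$ and $x_2$ are independent,
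$$\max_x\mathbb E_{\mathsf M}f(x)^2\ge\frac{\theta\epsilon^2}{2(N-1)}\ge\frac{\theta}{128W^2p^{Q+1}\tau}\ge\frac1{n_0}.$$
This proves (B.2).

By the choice of $Q$, we have $p^{Q+1}\le p^2e^{\Xi}$ and $1/\theta\le e^{2p/\kappa}\le e^{3200\,\Xi}$. Thus $n_0\le\rho^2p^2e^{C\Xi}\tau$.

**The estimator.** Let $\|\cdot\|_{\mathcal F}$ be the norm on $\operatorname{span}\mathcal F$ with unit ball $\mathcal F$. For every $x$ and every $f$ in this span,
$$|f(x)|\le\omega\|f\|_{\mathcal F}+\omega\sqrt{n_0}\,\|f\|_\pi.$$
To see this, suppose $f(x)\ne0$ and rescale so that $|f(x)|=\omega$. Then either $\|f\|_{\mathcal F}>1$ or (B.2) applies.

By the Hahn–Banach theorem, a linear functional bounded by a sum of two seminorms is a sum of two functionals, one bounded by each. So there is a function $a_x$ with
$$\|a_x\|_\pi\le\omega\sqrt{n_0},\qquad\big|f(x)-\mathbb E_{X\sim\pi}[a_x(X)f(X)]\big|\le\omega\quad\text{for all }f\in\mathcal F.$$

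If $y$ is the response at $X\sim\pi$, then $a_x(X)y$ has mean $\mathbb E[a_x(X)f(X)]$ and variance at most $2\omega^2n_0$. By Chebyshev's inequality, an average of $\lceil8n_0\rceil$ copies is within $\omega$ of this mean with probability at least $3/4$.

Let $\tilde f(x)$ be the median of $\lceil8\log(|\mathcal X|/\delta)\rceil$ independent averages, using the same data for all $x$. Hoeffding's inequality and a union bound give $\|\tilde f-f\|_\infty\le2\omega=\rho\epsilon$ with probability at least $1-\delta$. ∎

### B.2 Proof of Theorem 4.2

The bound on $n$ follows from Theorem 4.1 and Appendix A.2.

Let $\mathcal E$ be the event that, on every offline task, (A.2) holds and $\|\tilde f_l-f_l\|_\infty\le\rho\epsilon$. Our choice of $\Lambda$ gives $\mathbb P(\mathcal E)\ge1-\delta/2$. We work on $\mathcal E$, and recall that $\rho\epsilon\le\rho\epsilon_i/2$ in every phase.

*Every invalid run triggers a cut.* If $|\mu_i(x)-f_l(x)|>2\rho\epsilon_i$, then $|\mu_i(x)-\tilde f_l(x)|>\rho\epsilon_i$.

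*No cut removes a fixed set around $\eta^*$.* Suppose a cut is triggered with residual $w=w_{i,x}$. Then $|\mu_i(x)-f_l(x)|>\rho\epsilon_i/2$. By (A.2), $|\langle w,f_l\rangle|\ge\rho\epsilon_i/4$. Since $\|f_l\|_{k^*}\le1$, we get $k^*[w]\ge\rho^2\epsilon_i^2/16$.

Put $\lambda=32/\rho^2\le1/2$. Every $\eta$ in $\lambda\eta^*+(1-\lambda)\Delta$ satisfies $k_\eta[w]\ge\lambda k^*[w]\ge2\epsilon_i^2$. This set therefore stays in $V$, and no cut is skipped. Its relative volume is $(1-\lambda)^{p-1}\ge4^{-\lambda p}$.

*Every cut removes at least half the volume.* The function $\eta\mapsto k_\eta[w]$ is linear and nonnegative. Its average over $V$ is its value at the centroid, which is at most $\epsilon_i^2$ by (A.1). Markov's inequality gives the claim.

Hence there are at most $2\lambda p=64p/\rho^2$ cuts, and at most that many invalid runs.

Finally, $\eta^{(l)}$ depends only on the earlier tasks. So the run on $f_l$ has the same law as a run with $k_{\eta^{(l)}}$ on the new task. Averaging over $l$, the new run is invalid with probability at most
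$$\frac\delta2+\frac{64p}{\rho^2m}\le\delta.\qquad∎$$

### B.3 Proof of Proposition 4.3

We only need a replacement for the estimate in step 2. Put $\omega'=160\epsilon$. Apply Theorem 4.1, with accuracy factor $160$ and failure probability $\delta/(8m)$, to each set of $s$ base kernels. If $s=1$, list the kernel twice. This gives $\binom ps$ candidate functions. Fix a set containing the support of $\eta^*$. With probability at least $1-\delta/(8m)$, its candidate is uniformly within $\omega'$ of $f_l$.

While two surviving candidates differ by more than $4\omega'$ at some $x$, estimate $f_l(x)$ to within $\omega'$. Discard every candidate that is more than $2\omega'$ from this estimate at $x$.

Each test discards at least one candidate, so there are at most $\binom ps$ tests. With $O(\epsilon^{-2}s\log(pm/\delta))$ queries each, all are accurate with probability at least $1-\delta/(8m)$. The accurate candidate then survives, so every survivor is within $5\omega'\le\rho\epsilon$ of $f_l$. Since $\epsilon^{-2}\le\tau$, the number of queries is as stated. ∎

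## C Proof of Statements in Section 5

We build base kernels whose mixtures are all easy, yet which together contain a spike at each point of a large domain.

**Lemma C.1 (Hard Base Kernels).** *Let $v_1,\dots,v_b\in\mathbb R^h$ be unit vectors with $|\langle v_a,v_{a'}\rangle|\le\chi$ for $a\ne a'$. Suppose that $s\chi\le1$, $sb\le p$ and $\epsilon\le\chi/4$. There are $p$ base kernels on $\mathcal X=\{1,\dots,b\}^s$ such that:*

1. *Assumption 3.1 holds with $\tau=\lceil h^s/(s\chi\epsilon)^2\rceil$.*
2. *For any $z^1,\dots,z^u\in\mathcal X$, some $su$-sparse mixture has all the functions $\beta\mathbf 1_{z^i}$ in its unit ball, where $\beta=\epsilon/(s\chi\sqrt{2u})$.*

*Proof.* Define the kernels
$$F_\ell(x,x')=\prod_{i\le\ell}\mathbf 1\{x_i=x'_i\}\prod_{i>\ell}\langle v_{x_i},v_{x'_i}\rangle\qquad(0\le\ell\le s),$$
$$E_\ell(x,x')=\prod_{i<\ell}\mathbf 1\{x_i=x'_i\}\prod_{i>\ell}\langle v_{x_i},v_{x'_i}\rangle\qquad(1\le\ell\le s).$$
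All have unit diagonal. Moreover, $F_0$ has rank at most $h^s$, and $F_s$ is the identity.

Let $g_a(a')=\langle v_a,v_{a'}\rangle-\mathbf 1\{a=a'\}$, so that $|g_a|\le\chi$. For $1\le\ell\le s$ and $1\le a\le b$, define the base kernel
$$k_{\ell,a}(x,x')=\frac{\epsilon^2}{\chi^2}\Big(\frac{F_0(x,x')}{s^2}+g_a(x_\ell)\,g_a(x'_\ell)\,E_\ell(x,x')\Big).$$
Its diagonal is at most $\epsilon^2/\chi^2+\epsilon^2\le1$. If $sb<p$, repeat one of these kernels to obtain $p$ of them.

*Claim 1.* Every mixture equals $\alpha F_0+R$, where $\alpha=(\epsilon/(s\chi))^2$ and $R$ is positive semidefinite with diagonal at most $\epsilon^2$. For positive semidefinite $A$ and $B$, we have $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$. Together with the rank bound on $F_0$ and $\log(1+y)\le\sqrt y$, this gives
$$2\gamma_\tau(k_\eta)\le h^s\log(1+\alpha\tau/h^s)+\epsilon^2\tau\le\sqrt{\alpha\tau h^s}+\epsilon^2\tau\le2\epsilon^2\tau.$$
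The last step uses $\alpha h^s\le\epsilon^4\tau$, which holds by the choice of $\tau$. Also $\tau\ge\epsilon^{-2}$, because $s\chi\le1$.

*Claim 2.* For any $z$ and $x$,
$$F_{\ell-1}(z,x)-F_\ell(z,x)=g_{z_\ell}(x_\ell)E_\ell(z,x).$$
Summing over $\ell$ gives
$$\mathbf 1_z=\sum_{\ell=1}^s\psi_\ell,\qquad\psi_\ell(x)=\frac{F_0(z,x)}s-g_{z_\ell}(x_\ell)E_\ell(z,x).$$
Let $\Phi$ and $\Psi_\ell$ be feature maps of $F_0$ and $E_\ell$. Both take values in unit vectors. Then $k_{\ell,z_\ell}$ has the feature map
$$x\mapsto\frac\epsilon\chi\Big(\frac{\Phi(x)}s,\ g_{z_\ell}(x_\ell)\Psi_\ell(x)\Big),$$
and $\psi_\ell$ is its inner product with $(\chi/\epsilon)(\Phi(z),-\Psi_\ell(z))$. Hence $\|\psi_\ell\|^2_{k_{\ell,z_\ell}}\le2\chi^2/\epsilon^2$.

Let $k_\eta$ be the average of the $su$ kernels $k_{\ell,z^i_\ell}$. For each $z=z^i$, the $s$ kernels used above have distinct indices and weight at least $1/(su)$. By Appendix A.1,
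$$\|\mathbf 1_z\|_{k_\eta}^2\le s\cdot su\cdot2\chi^2/\epsilon^2=\beta^{-2}.\qquad∎$$

We also need the standard bound for locating a spike.

**Lemma C.2.** *Let $z$ be uniform on $\mathcal X$, with $|\mathcal X|\ge4$. An algorithm that makes at most $|\mathcal X|/(4\beta^2)$ queries to $\beta\mathbf 1_z$, under standard Gaussian noise, outputs $z$ with probability at most $1/2$.*

*Proof.* Run the algorithm on the zero function, and let $n_z$ be its expected number of queries at $z$. The KL divergence from this run to the run on $\beta\mathbf 1_z$ is $\beta^2n_z/2$. By Pinsker's and Jensen's inequalities, the success probability is at most
$$\frac1{|\mathcal X|}+\Big(\frac{\beta^2}{4|\mathcal X|}\sum_zn_z\Big)^{1/2}\le\frac14+\frac14.\qquad∎$$

In the setting of Lemma C.1 we have $\tau\le2h^s/(s\chi\epsilon)^2$, so this query budget satisfies
$$\frac{|\mathcal X|}{4\beta^2}=\frac{b^su(s\chi)^2}{2\epsilon^2}\ge\Big(\frac bh\Big)^s\frac{(s\chi)^4}{4}\,\tau.\tag{C.1}$$

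**Proof of Theorem 5.2.** Let $u=2m_0+1$, and let $h$ be the power of two in $[2u\rho^2s^2,\,4u\rho^2s^2)$. Take the standard basis of $\mathbb R^h$ together with a normalized Hadamard basis. Then $b=2h$ and $\chi=h^{-1/2}$.

We have $sb<8u\rho^2s^3\le p$, $s\chi\le1$ and $\epsilon\le\chi/4$. So Lemma C.1 applies, with $\beta\ge\rho\epsilon$ and $4\le|\mathcal X|\le p^s$. Since $h\le p/2$, the right side of (C.1) is at least $2^s\tau/p^2$.

Draw $z^1,\dots,z^u$ independently and uniformly from $\mathcal X$. Let $k^*$ be the mixture given by Lemma C.1, and let each task be $\beta\mathbf 1_{z^i}$ with an independent uniform index $i$. If $m_0=0$, all tasks coincide.

Write $J$ for the index of the new task. Reveal to the agent the index of every task and all $z^i$ with $i\ne J$. With probability at least $1-m_0/u\ge1/2$, none of the $m_0$ fully observed tasks has index $J$. In that case $z^J$ is conditionally uniform, and the agent learns about it only through noisy queries to $\beta\mathbf 1_{z^J}$.

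By Lemma C.2, any point that the agent selects within its budget differs from $z^J$ with overall probability at least $1/4$. Such a point has gap $\beta\ge\rho\epsilon$. Averaging over $z^1,\dots,z^u$ proves the first claim.

The same bound applies to the query in each round, so $\mathbb ER_T\ge\beta T/4$. Since $R_T\le\beta T$, it follows that $\mathbb P(R_T\ge\beta T/8)\ge1/8$. Averaging again proves the second claim. ∎

**Proof of Proposition 5.3.** Take
$$u=1,\qquad b=\lfloor p/s\rfloor,\qquad\chi=\frac1{\sqrt2\,\rho s},\qquad h=\lceil8\rho^2s^2\log p\rceil.$$
Two independent uniform vectors in $\{\pm h^{-1/2}\}^h$ have inner product exceeding $\chi$ in absolute value with probability at most $2e^{-h\chi^2/2}\le2p^{-2}$. There are fewer than $p^2/2$ pairs, so suitable vectors $v_1,\dots,v_b$ exist.

Lemma C.1 gives $s$-sparse mixtures with $\beta=\rho\epsilon$. The right side of (C.1) is the stated budget, and the proof concludes as for Theorem 5.2. ∎
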